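# Trace Classes of Gap-Order Constraint Systems: Tight Tower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayr and Totzke proved that the states of a gap-order constraint system (GCS) that are bisimilar to a given finite-state process are effectively definable by gap formulae. We determine the price of the same statement for equivalence of finite traces. For systems with a finite control and $k$ variables, the formulae may need $k$-fold exponential numbers. This holds even if the finite process has one state and the GCS only compares variables with each other and with $0$. Conversely, for each fixed $k$, formulae with $k$-fold exponential numbers always exist and can be computed, where numbers in the system are counted in unary.

As an application, deciding whether a GCS has finitely many reachable states up to trace equivalence is TOWER-complete. Up to bisimilarity, the same question is undecidable.

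## 1 Introduction

Gap-order constraint systems [4, 5, 18] are an abstraction of programs with integer variables. A step can demand that a variable grows or shrinks by at least one, but in general not by exactly one. This makes reachability decidable, although the variables are unbounded and can be tested for zero.

One way to verify such a system is to compare it with a finite specification. It is then useful to know *all* valuations from which the system meets the specification. We study how large a description of these valuations must be. We also ask whether one can tell that a system has only finitely many different behaviors.

**Previous work.** Bozzelli and Pinchinat [4] showed that termination, fairness and existential CTL\* model checking are PSPACE-complete for GCS. Mayr and Totzke [14] proved that EF model checking is decidable, with a PSPACE lower bound and an Ackermannian upper bound. They deduced that the states that are strongly or weakly bisimilar to a given finite process form an effectively gap definable set. Trace inclusion is among their open questions.

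Questions about initial values can be much harder than questions about one state. For one-counter nets, universality is decidable, but the existence of an initial value that makes the net universal is not [2].

The closest positive results concern *limitedness*: is there one bound on all counters under which an automaton accepts every word? This problem has elementary complexity [1, 3, 12]. A valuation of a GCS supplies several independent bounds, and our lower bound comes from the trade-offs between them.

Having finitely many states up to an equivalence is also known as strong regularity. For bisimilarity it is decidable for Petri nets and one-counter automata; see [13]. We know of no earlier result on this problem for GCS.

**Our contribution.** Throughout, traces are finite, and the finite control is not counted as a variable.

We first construct systems with $k$ variables and size polynomial in $k+n$ whose trace-universal valuations cannot be defined without a number that is $k$-fold exponential in $n$ (Theorem 4). So no version of the definability theorem of [14] for traces can have elementary output size.

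We then show that the theorem does hold for strong and weak traces. For numbers in unary, the resulting bound is a tower of the same height $k$ (Theorem 12).

Finally, finiteness up to trace equivalence is TOWER-complete when the number of variables is part of the input (Theorem 13). Finiteness up to bisimilarity is undecidable (Theorem 14), so the decision procedure of [14] really needs the finite process to be given.

Several tools are borrowed. The lower bounds use Stockmeyer's nested counters [20]; the new step is a way to check them with inexact countdowns. The upper bound adapts Bojańczyk's limitedness game [3], whose scoring technique goes back to Colcombet and Löding [7], and iterates it in the manner of Rackoff [17].

## 2 Gap-Order Constraint Systems

Let $\mathit{Var}$ be a finite set of variables. A *valuation* is a map $\nu:\mathit{Var}\to\mathbb Z$, extended to integer constants by $\nu(c)=c$.

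**Definition 1.** A *gap clause* has the form $x-y\ge c$, where $x$ and $y$ are variables or integer constants and the *offset* $c$ is an integer. It is *positive* if $c\ge0$. A *gap formula* is a boolean combination of gap clauses. Its *magnitude* is the largest absolute value of a constant or offset in it.

**Definition 2.** A *GCS* $\mathcal G$ consists of finite sets $Q$, $\mathit{Var}$ and $\mathit{Act}$ of control states, variables and actions, and finitely many rules $p\xrightarrow{a,\mathcal C}q$. Here $\mathcal C$ is a conjunction of positive gap clauses over the variables and their primed copies.

The *states* of $\mathcal G$ are pairs $(q,\nu)$. The rule induces a step $(p,\nu)\xrightarrow{a}(q,\nu')$ if $\mathcal C$ holds when unprimed variables are read in $\nu$ and primed variables in $\nu'$.

The control is explicit, as in [4]; in the format of [14] it takes one more variable. We assume that there is at least one variable. The size $|\mathcal G|$ is the length of the description of $\mathcal G$ with numbers in unary. A set of states is *gap definable* if, for each control state, its valuations are defined by a gap formula.

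In our constructions, a variable keeps its value unless we say otherwise. To *decrement* $x$ means to impose $x>x'\ge0$. From a value $B\ge0$, a variable can be decremented $j$ times if and only if $j\le B$.

**Example 3.** Take one control state with an $a$-loop that decrements $x$. From $x=B\ge0$ the system can perform exactly the words $a^j$ with $j\le B$. Each of these states behaves like a finite process, but together they have infinitely many behaviors.

## 3 Trace Semantics for GCS

Let $\tau$ be the silent action. For a state $s$ of a labeled transition system (LTS), $\mathit{Tr}(s)$ is the set of words obtained by erasing $\tau$ from the labels of finite runs from $s$. States are *trace equivalent* if these sets agree. A state is *universal* if every word of visible actions is a trace, that is, if it is trace equivalent to the one-state process with a loop for each action.

Our lower bounds do not use $\tau$ and our upper bounds allow it. All theorems therefore hold in both the strong and the weak semantics.

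The *Finiteness Problem* for an equivalence $\equiv$ is the following.

> **Input:** A GCS $\mathcal G$ and a state $s_0$.
>
> **Question:** Do the states reachable from $s_0$ fall into finitely many classes of $\equiv$?

Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. The class TOWER consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Completeness refers to elementary many-one reductions [19].

## 4 A Tower Lower Bound

**Theorem 4.** *For all $k\ge1$ and $n\ge2$ there is a GCS with $k$ variables, of size polynomial in $k+n$, and with a control state $q_0$, such that every gap formula defining*
$$\{\nu\mid (q_0,\nu)\text{ is universal}\}$$
*has magnitude at least $\exp_k(n)$. The system uses only the constant $0$ and the offsets $0$ and $1$.*

The system searches its input word for errors in a hierarchy of counters. Each level is checked with the help of one variable. If that variable is too small, errors are missed, and if it is too large, correct words may be reported as well. At one particular value the check is exact. This fixes the length of the next counter, and with it the right value of the next variable.

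### 4.1 Nested counters

We describe the encoding with an arbitrary top level, for reuse in Section 6. Fix $h\ge0$ and $n\ge2$, and let $N_i=\exp_i(n)$.

Each *level* $i\in\{0,\dots,h\}$ has a finite alphabet $\Gamma_i$. The letters of level $i$ are a separator $\#_i$ and the *$i$-cells* $(a,b)\in\Gamma_i\times\Gamma_i$. Letters of different levels are regarded as distinct, and $\Sigma$ is the set of all of them.

In a word of $i$-cells, the first components spell its *source* and the second components its *target*. Two such words *match* if the target of the first is the source of the second.

Each level also has a regular language $K_i$ of words of $i$-cells. For $i<h$ we put $\Gamma_i=\{0,1\}$ and
$$K_i=(1,0)^*\,(0,1)\,\{(0,0),(1,1)\}^*\ \cup\ (1,0)^+ .$$
These words describe binary increments, least significant bit first. Those in $(1,0)^+$ are said to *overflow*.

The alphabet $\Gamma_h$ and the language $K_h$ are parameters, given by a deterministic finite automaton. The *top graph* has vertex set $\Gamma_h^{N_h}$, and an edge from source to target for each word of length $N_h$ in $K_h$.

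For a word $w$ over $\Sigma$, let $w|_i$ be its projection to level $i$. An *$i$-row* of $w$ is the word of cells between two successive separators in $w|_i$.

**Definition 5.** A word $w$ is *clean* if it satisfies the following conditions.

- **(C1)** Every $i$-row belongs to $K_i$.
- **(C2)** Any $n+1$ consecutive letters of $w|_0$ contain exactly one separator. If $w|_0$ has cells $(a,b)$ and $(a',b')$ at positions $j$ and $j+n+1$, then $b=a'$.
- **(C3)** For $i<h$ and every two-letter factor $\xi\eta$ of $w$, the letter $\eta$ is an $(i+1)$-cell if and only if $\xi=\#_i$. If $\eta=\#_{i+1}$, then $\xi$ is an $(i+1)$-cell.
- **(C4)** If $i<h$ and the separator closing an $i$-row is followed in $w$ by at least two letters, then the second of them is $\#_{i+1}$ if and only if the row overflows.
- **(C5)** For $i\ge1$, any two consecutive $i$-rows that both have length $N_i$ match.

A clean word is *perfect* if, for every $i$, all its $i$-rows have length $N_i$.

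Both properties are inherited by prefixes.

**Lemma 6.**

1. *If the top graph is acyclic, there are only finitely many clean words.*
2. *For every finite or infinite path $\rho_1\rho_2\cdots$ in the top graph there is a perfect word $W$ with $W|_h=\rho_1\#_h\rho_2\#_h\cdots$. Each $W|_i$ is a concatenation of pieces consisting of $N_i$ cells and a separator.*

*Proof.* (1) Otherwise König's Lemma gives an infinite clean word. We show by induction on $i$ that it has infinitely many $i$-rows, almost all of length $N_i$.

By (C3), any $2h+1$ consecutive letters include one of level $0$. So the case $i=0$ follows from (C2).

Assume the claim for some $i<h$. From some point on, consecutive $i$-rows match, by (C2) or (C5). By (C1) they then count modulo $2^{N_i}=N_{i+1}$, and exactly every $N_{i+1}$-th row overflows. By (C3) and (C4), from some point on there is one $(i+1)$-cell for each $i$-row, and $\#_{i+1}$ occurs exactly after the cells that belong to overflowing rows. This proves the claim for $i+1$.

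For $i=h$ we obtain an infinite path in the finite top graph, a contradiction.

(2) For $i<h$, let $\iota^i_j\in K_i$ be the word of length $N_i$ that takes $j$ to $j+1$ modulo $N_{i+1}$. Define $E_0(\rho)=\rho\,\#_0$. For a word $c_0\cdots c_\ell$ of $(i+1)$-cells with $\ell=N_{i+1}-1$, define
$$E_{i+1}(c_0\cdots c_\ell)=E_i(\iota^i_0)\,c_0\;E_i(\iota^i_1)\,c_1\cdots E_i(\iota^i_\ell)\,c_\ell\;\#_{i+1}.$$
Then $W=E_h(\rho_1)E_h(\rho_2)\cdots$ satisfies (C1)–(C5) and has the stated projections. ∎

### 4.2 Detecting errors

The *detector* is a GCS over $\Sigma$ with variables $x_1,\dots,x_h,u,v$. It has control states $\mathit{wait}$ and $\top$, both with a loop for every letter. It *flags* a word if it has a run on that word from $\mathit{wait}$ to $\top$.

A violation of (C1)–(C4) is witnessed by a factor that a nondeterministic finite automaton can recognize. This automaton has size polynomial in $n$, $h$ and the automaton for $K_h$. The detector may start it from $\mathit{wait}$, and moves to $\top$ with the last letter of the factor.

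For (C5), the detector may start the following test from $\mathit{wait}$, for any level $i\ge1$. Letters of other levels are skipped.

1. Read $\#_i$ and set both $u$ and $v$ to $x_i$.
2. Read a row and its closing separator. Choose one cell $(a,b)$ in it and remember $b$. Decrement $u$ on each cell before the chosen one. Decrement $v$ on the chosen cell and on each later cell.
3. Read the next row. Choose one cell $(a',b')$ in it with $a'\neq b$. Decrement $v$ on each cell before the chosen one. Decrement $u$ on the chosen cell and on each later cell.
4. Read the closing separator and move to $\top$.

Suppose the rows have lengths $\ell$ and $\ell'$, and the chosen cells are preceded by $j$ and $j'$ cells of their rows. Then the decrements are possible exactly if
$$j+(\ell'-j')\le x_i\qquad\text{and}\qquad(\ell-j)+j'\le x_i. \tag{1}$$

**Lemma 7.**

1. *Suppose that $w$ is not clean, and that $x_i\ge N_i$ for each $i\ge1$ for which $w$ has an $i$-row of length $N_i$. Then $w$ is flagged.*
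2. *If $x_i=N_i$ for all $i$, then no perfect word is flagged.*

*Proof.* Violations of (C1)–(C4) are detected exactly. If (C5) fails, choose $j=j'$ at a position where the two rows disagree. Both inequalities in (1) then read $N_i\le x_i$. This proves the first claim.

In the second claim we have $\ell=\ell'=x_i$, so (1) forces $j=j'$. The rows match, so no such choice has $a'\ne b$. ∎

*Proof of Theorem 4.* Take $h=k-1$ and $\Gamma_h=\{0,1\}$, and let $K_h$ consist of the increments that do not overflow. The top graph is a path with $N_k-1$ edges.

We use the variables $x_1,\dots,x_k$. The detector does not use $u,v$ before a test starts, and does not use $x_1,\dots,x_h$ afterwards. For $k\ge2$ we may therefore store $u,v$ in $x_1,x_2$. For $k=1$ there are no tests.

Add a control state $q_0$ and an action $\mathit{end}$. Give $q_0$ the following rules:

- a loop for every letter of $\Sigma$, which decrements $x_k$;
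- a copy of every rule leaving $\mathit{wait}$;
- an $\mathit{end}$-rule to $\top$.

Also add an $\mathit{end}$-loop at $\top$.

For $z\ge0$, let $\nu_z$ be the valuation $(N_1,\dots,N_{k-1},z)$. Every $w\in\Sigma^*$ is a trace of $(q_0,\nu_z)$, by way of $\mathit{wait}$. A word $w\,\mathit{end}\,w'$ with $w\in\Sigma^*$ is a trace if and only if $|w|\le z$ or $w$ is flagged.

Unflagged words are clean by Lemma 7(1), so by Lemma 6(1) they have a maximal length $M$. Hence
$$(q_0,\nu_z)\text{ is universal}\iff z\ge M .$$
Lemmas 6(2) and 7(2) give an unflagged word that traverses the whole top graph. Since $N_{k-1}\ge2$ and $N_k\ge4$,
$$M\ \ge\ (N_k-1)(N_{k-1}+1)\ \ge\ 2N_k+1 .$$

A defining formula must contain a clause on which $\nu_{M-1}$ and $\nu_M$ differ. This clause is $x_k-t\ge c$ or $t-x_k\ge c$, where $t$ is a constant or another variable. In either case $|c|+|\nu_M(t)|\ge M-1\ge2N_k$. The other variables are smaller than $N_k$, so the formula contains a constant or offset of absolute value at least $N_k$. ∎

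## 5 A Matching Upper Bound

Fix a GCS $\mathcal G$ with $k$ variables and a number $m\ge\max(2,|\mathcal G|)$. Thus $k,|Q|\le m$, and all constants and offsets lie in the integer interval $[-m,m]$. Constants hidden in $O$-notation are absolute.

### 5.1 Infinite gaps

The *points* of a state $(q,\nu)$ are the elements of $\nu(\mathit{Var})\cup[-m,m]$. Each point outside $[-m,m]$ has a *gap*, the number of integers strictly between it and the next point towards $0$.

The *shape* of a state is the state obtained by shrinking all its gaps to $0$. There are finitely many shapes. The states of one shape correspond to their gap vectors $g\in\mathbb N^d$, for some $d\le k$.

Fix a shape, and now allow $g\in(\mathbb N\cup\{\omega\})^d$. Write $g[B]$ for the result of replacing every $\omega$ by $B\in\mathbb N$. Starting from the points, build a linear order $D_g$:

- put $g_i$ elements into the $i$-th gap if $g_i$ is finite;
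- put a copy of $\mathbb Q$ there if $g_i=\omega$;
- add a copy of $\mathbb Q$ at each end.

The copies of $\mathbb Q$ are *zones*, and those that fill gaps are *inner* zones.

We run $\mathcal G$ over $D_g$ by reading a positive clause $x-y\ge c$ as "$y\le x$, and the interval $(y,x]$ has at least $c$ elements". The shape determines a starting state. Let $L(g)$ be its set of traces.

**Lemma 8.**

1. *For $g\in\mathbb N^d$, the set $L(g)$ is the trace set of the state with gap vector $g$.*
2. *If $g\le g'$ componentwise, then $L(g)\subseteq L(g')$.*
3. *$L(g)=\bigcup_B L(g[B])$.*

*Proof.* Given a finite run, collect the points, the values in the run, and $c$ witnesses for each use of a clause with offset $c$. Every strictly increasing map on this finite set that fixes the points takes the run to a run.

For finite $g$, such maps exist from $\mathbb Z$ to $D_g$ and back. They also exist from $D_g$ to $D_{g'}$, and from $D_g$ to $D_{g[B]}$ for large $B$. ∎

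We next use the familiar abstraction by order types; compare [5, 8]. Two tuples over $D_g$ have the same *type* if one is mapped to the other by an automorphism that fixes all elements outside the zones. So a type records the values outside the zones, the zones of the other components, and their order. These automorphisms preserve steps.

Let $A_g$ be the finite graph whose vertices are pairs of a control state and the type of a valuation. Each step $(p,\nu)\xrightarrow a(q,\nu')$ gives an $a$-labeled edge, which also records the type of $(\nu,\nu')$.

Runs project to paths. Paths lift to runs, by applying an automorphism to each step in turn. Hence $L(g)$ is the trace set of the initial vertex of $A_g$. A path from this vertex is called *initial*.

Suppose the finite entries of $g$ are at most $n$. A component of a valuation is then described either by one of at most $2m+1+k+kn$ elements, or by one of at most $k(k+2)$ pairs of a zone and a rank. This gives at most $(m+n)^4$ possibilities. So $A_g$ has at most
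$$\alpha(n)=(m+n)^{5k}$$
vertices, and it can be computed in time polynomial in $\alpha(n)$.

In particular, trace inclusion between two *given* states reduces to inclusion between finite automata of exponential size. The tower arises only when all valuations are considered together.

A *chain* in a run with valuations $\nu_0,\nu_1,\dots$ is a sequence of values
$$\nu_s(x_s),\ \nu_{s+1}(x_{s+1}),\ \dots$$
taken at consecutive times, which lies in one inner zone and is non-decreasing or non-increasing. Its *weight* is the number of strict inequalities between successive members. Chains and their weights are determined by the path in $A_g$. The *cost* of a finite path is the largest weight of a chain in it, or $0$ if there is none.

The next lemma bounds chains that move back and forth in time in terms of our one-way chains. Exibard, Filiot and Khalimov [10] prove a qualitative statement of this kind by a Ramsey argument. To get the exact height of the tower we need a polynomial bound.

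**Lemma 9.**

1. *Every $w\in L(g[B])$ is the trace of an initial path in $A_g$ of cost at most $B$.*
2. *If $w$ is the trace of an initial path of cost at most $C$, then $w\in L\big(g[m(C+2)^k]\big)$.*

*Proof.* (1) Embed $D_{g[B]}$ in $D_g$. The image of a run uses at most $B$ values in each inner zone.

(2) Lift the path to a run and fix an inner zone. A *node* is a pair $(t,x)$ of a time and a variable whose value $\nu_t(x)$ lies in this zone. A *walk* is a sequence of nodes with non-decreasing values in which successive times differ by at most one.

We claim that a walk using at most $j$ distinct nodes at each time has at most $(C+2)^j-1$ distinct values. For $j=0$ the walk is empty.

For $j>0$, let $s$ and $t$ be the earliest and latest times in a nonempty walk. Some part of the walk leads from time $s$ to time $t$, or from $t$ to $s$. Its first visits to the times $s,\dots,t$ form a chain, so they have at most $C+1$ values.

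Delete from the whole walk all nodes with these values. Each value occupies a contiguous part of the walk, so at most $C+2$ walks remain. Each uses at most $j-1$ nodes at each time. By induction, the number of values is at most
$$C+1+(C+2)\big((C+2)^{j-1}-1\big)=(C+2)^j-1 .$$
This proves the claim.

Let the *height* of a node be the largest number of distinct values on a walk ending in it. Heights lie between $1$ and $(C+2)^k-1$. For nodes at equal or adjacent times, heights are ordered exactly as values are.

Now replace each inner zone by $m(C+2)^k$ elements, and give a node of height $e$ the $(me)$-th of them. Leave all other values unchanged. Consider two distinct values or constants that occur in one step. Their order is preserved. If the closed interval between them met no inner zone, their distance is unchanged. Otherwise their new distance is at least $m$. All offsets are at most $m$, so we have obtained a run. ∎

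### 5.2 Replacing infinite gaps by finite ones

We use two standard results.

- A nondeterministic Büchi automaton with $j$ states has an equivalent deterministic parity automaton with $2^{O(j\log j)}$ states [16].
- The winner of a finite parity game has a positional winning strategy [9].

**Lemma 10.** *There is an absolute constant $\gamma\ge1$ with the following property. Let the finite entries of $g$ be at most $n$, let $R$ be the trace set of a state in an LTS with at most $r$ states, and put*
$$\beta(n,r)=2^{\,kr+(m+n)^{\gamma k}} .$$

1. *If $R\subseteq L(g[B])$ for some $B$, then $R\subseteq L(g[\beta(n,r)])$.*
2. *If $L(g)\not\subseteq R$, then $L(g[\beta(n,r)])\not\subseteq R$.*

*Proof.* For (2), form the product of $A_g$ with the subset automaton for $R$. A shortest initial path whose trace is outside $R$ has length, and hence cost, at most $\alpha(n)2^r$. Apply Lemma 9(2).

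For (1) we adapt the game of [3]. In place of hierarchical counters we use the priorities of a deterministic parity automaton, in the spirit of [6].

An infinite path is *divergent* if it has a chain of infinite weight. A Büchi automaton $\mathcal B$ with $O(k)$ states recognizes divergence by reading the edges and guessing the chain.

Let $A$ be the product of $A_g$ with a complete deterministic parity automaton for the complement of the language of $\mathcal B$. Its number of vertices is $|A|\le(m+n)^{O(k)}$, and its initial paths correspond to those of $A_g$. Its vertices carry priorities in some range $\{0,\dots,P\}$. An infinite initial path is divergent if and only if its largest recurring priority is odd.

For a visible action $a$, an *$a$-segment* is a path of $A$ with label in $\tau^*a$. The game starts with the empty word, and each round has two moves.

- Spoiler extends the current word by a letter $a$, so that it remains in $R$.
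- Duplicator chooses a finite nonempty set of $a$-segments. Each must start where a segment of the previous round ended, or at the initial vertex in the first round.

A *thread* is a path made of one segment from each round played. A player who cannot move loses. Duplicator wins an infinite play if no thread is divergent.

*Step 1: Duplicator has a winning strategy.* Consider an initial path of cost at most $B$. Annotate each position with its vertex and, for each variable and each of the two directions, the largest weight of a chain ending there ($0$ if there is none). An annotation and the next edge determine the next annotation. Let $J=|A|(B+1)^{2k}+1$, which exceeds the number of annotations.

For odd $p$, a stretch of this path without priorities above $p$ has fewer than $J$ positions of priority $p$. Otherwise two of these positions have the same annotation. Repeating the part between them forever gives a path whose chains all have weight at most $B$, but whose largest recurring priority is odd. This is impossible.

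Define the *score* of an initial path as follows. The empty path has score $0$. Entering a vertex of priority $p$ changes the score $s$ to
$$J^p\big(\lfloor s/J^p\rfloor+(p\bmod 2)\big).$$
Scores have four properties.

- **(a)** The new score is a non-decreasing function of the old one.
- **(b)** Paths of cost at most $B$ have score below $J^{P+1}$. Indeed, for odd $p$, the $p$-th digit in base $J$ counts the visits to priority $p$ since the last larger priority, so no carry occurs.
- **(c)** Once the score is at least $J^{P+1}$, it stays so.
- **(d)** Along a divergent path the score tends to infinity.

For (c) and (d), note that $\lfloor s/J^p\rfloor$ does not decrease on entering a priority at most $p$. If $p$ is odd, it increases on entering priority $p$.

For each word $w$, and each vertex that an initial sequence of segments spelling $w$ can reach, select one such path of least score. By (a), we can choose the selected paths for $wa$ to extend selected paths for $w$.

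When the current word is $w$, Duplicator plays the last segments of those selected paths for $w$ that have score below $J^{P+1}$. This set is nonempty by the hypothesis, Lemma 9(1) and (b). By (c), its segments start at permitted vertices.

At most one chosen segment ends at each vertex in each round. So every finite thread is a selected path with score below $J^{P+1}$. By (d), no infinite thread is divergent.

*Step 2: she has a strategy with small memory.* The *profile* of a path consists of its end vertices and two bits for each pair of states of $\mathcal B$. The bits say whether $\mathcal B$ has a run between these states on the path, and whether it has one through an accepting state.

Replacing $a$-segments by $a$-segments of the same profile preserves the legality and the winner of a play. If two prefixes of a segment are labeled in $\tau^*$ and have the same profile, we may cut out the part between them. Hence Duplicator can win with segments of length at most $\lambda=|A|\,2^{O(k^2)}$. We restrict the game to these.

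There are now finitely many moves. A Büchi automaton with $O(k|A|)$ states can read a play and guess a divergent thread. Determinize it. Keep track of its state, of the current set of end vertices, and of the state of the subset automaton for $R$.

The result is a finite parity game won by Duplicator. Spoiler moves at no more than
$$H=2^{\,r+(m+n)^{O(k)}}$$
of its positions. Fix a positional winning strategy for Duplicator.

*Step 3: the threads of this strategy have small cost.* Let Spoiler play some $w\in R$, and take any resulting thread. Suppose it has a chain of weight greater than $C=\lambda(Hk|A|+2)$.

The chain then runs through more than $Hk|A|$ entire segments in which it has a strict inequality. At the ends of two of these segments, the game position, the vertex and the variable of the chain all coincide. Spoiler can repeat the letters between these two moments forever. Duplicator's answers repeat as well, and they contain a divergent thread. This is a contradiction.

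So every $w\in R$ is the trace of an initial path of cost at most $C$. For a suitable $\gamma$ we have $m(C+2)^k\le\beta(n,r)$, and Lemmas 9(2) and 8(2) complete the proof. ∎

### 5.3 One exponential for each variable

Lemma 10 treats all large gaps alike. The next lemma lets us separate the large gaps from the small ones.

**Lemma 11.** *Let $0=b_0<b_1<\dots<b_k$, and let $g\in\mathbb N^d$ have an entry above $b_k$. Then there are $i<k$ and $\hat g\in(\mathbb N\cup\{\omega\})^d$, with finite entries at most $b_i$, such that*
$$\hat g[b_{i+1}]\le g\le\hat g\qquad\text{and}\qquad \hat g[b_{i+1}]\ne g .$$

*Proof.* At most $k-1$ entries of $g$ are at most $b_k$. So one of the $k$ intervals $(b_i,b_{i+1}]$ contains no entry. Replace all entries above $b_{i+1}$ by $\omega$. ∎

**Theorem 12.** *Let $\mathcal G$ be a GCS with $k$ variables, and let $f$ be a state of an LTS with $r$ states. The sets*
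$$\{s\mid \mathit{Tr}(f)\subseteq \mathit{Tr}(s)\},\qquad\{s\mid \mathit{Tr}(s)\subseteq \mathit{Tr}(f)\},\qquad\{s\mid \mathit{Tr}(s)=\mathit{Tr}(f)\}$$
*of states of $\mathcal G$ are effectively gap definable, by formulae of magnitude at most $\exp_k\big((|\mathcal G|+r)^{O(k)}\big)$.*

*Proof.* Take $m=\max(2,|\mathcal G|)$ and $R=\mathit{Tr}(f)$. Put $b_0=0$ and $b_{i+1}=\beta(b_i,r)$. For each shape, the sets
$$U=\{g\in\mathbb N^d\mid R\subseteq L(g)\},\qquad V=\{g\in\mathbb N^d\mid L(g)\not\subseteq R\}$$
are upward closed by Lemma 8.

Suppose $g\in U$ has an entry above $b_k$, and take $i$ and $\hat g$ from Lemma 11. Then $R\subseteq L(\hat g[B])$ for large $B$. By Lemma 10(1), the smaller vector $\hat g[b_{i+1}]$ is also in $U$. Hence all minimal elements of $U$ lie in $[0,b_k]^d$. The same holds for $V$, by Lemma 10(2).

We find these minimal elements by testing inclusions between finite automata. The states of a given shape whose gaps dominate a given minimal element are defined by a conjunction of gap clauses of magnitude at most $b_k+m$. The three sets in the theorem are boolean combinations of such conditions.

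It remains to estimate $b_k$. Put $a_i=b_i+m+r$. For some integer $e=O(k)$ we have $a_{i+1}\le2^{a_i^e}$ for all $i$. Since $2e\le a_i^e$, it follows that $a_{i+1}^{2e}\le2^{a_i^{2e}}$. Therefore $a_k\le\exp_k\big((m+r)^{2e}\big)$. ∎

For every fixed $k\ge1$, Theorems 4 and 12 thus give towers of the same height.

## 6 Applications

**Theorem 13.** *The Finiteness Problem for trace equivalence is TOWER-complete, whether numbers are written in unary or in binary. Hardness holds for systems that use only the constant $0$ and the offsets $0$ and $1$.*

*Proof.* **Membership.** Converting numbers to unary costs one exponential, so assume that they are unary.

Let $\mathcal G^{-1}$ be obtained by reversing all rules of $\mathcal G$ and adding a loop with a fresh action that is enabled exactly in $s_0$. This is again a GCS. Choose $m$ large enough for both systems, so that they have the same shapes.

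Call a vector $g$ of a given shape *relevant* if its language in $\mathcal G^{-1}$ contains a word with the fresh action. This can be read off the finite graph for $\mathcal G^{-1}$ and $g$. By Lemma 8, relevance is upward closed and coincides with reachability for finite vectors. Moreover, if $g$ is relevant, then $g[B]$ is reachable for all large $B$.

Put $b_0=0$ and $b_{i+1}=\beta(b_i,\alpha(b_i))$. We claim that there are finitely many reachable trace classes if and only if the following holds.

> $(\ast)$ For every shape and every relevant $g$ with finite entries at most $b_{k-1}$, we have $L(g)=L(g[b_k])$.

Suppose there are finitely many classes, and let $g$ be as in $(\ast)$. The increasing sequence $L(g[B])$ is eventually constant, and is then equal to $L(g)$. Apply Lemma 10(1) with $R=L(g)$, which is a trace set of the finite LTS $A_g$. This gives $L(g)=L(g[b_k])$.

Conversely, assume $(\ast)$. Let $g\in\mathbb N^d$ be reachable with an entry above $b_k$, and take $i$ and $\hat g$ from Lemma 11. The vector $\hat g$ is relevant, so $L(\hat g)=L(\hat g[b_k])$. Lemma 10(1), now with $n=b_i$, improves this to $L(\hat g)=L(\hat g[b_{i+1}])$.

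Since $g$ lies between $\hat g[b_{i+1}]$ and $\hat g$, we get $L(g)=L(\hat g[b_{i+1}])$. Thus every reachable state is trace equivalent to one of the finitely many states whose gaps are at most $b_k$.

Condition $(\ast)$ can be checked in time elementary in $b_k$. The calculation in Theorem 12 gives $b_k\le\exp_k(m^{O(k)})$, so the problem is in TOWER.

**Hardness.** Let a deterministic one-tape Turing machine decide a language in TOWER, and fix an input. Take $n=2$. Choose $h\ge1$, elementary in the input length, such that $N_h$ exceeds both this length and the running time.

Choose $\Gamma_h$ so that a word over it has two tracks, a binary clock and a machine configuration. Let $K_h$ allow two kinds of changes:

- increment the clock without overflow and perform one machine step;
- from an accepting configuration, return to clock $0$ and the initial configuration.

This is a regular language, and an automaton for it can be computed in elementary time. Every cycle of the top graph must use a change of the second kind. So the top graph has a cycle if and only if the machine accepts.

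Take the detector of Section 4.2, with $u$ and $v$ as separate variables, and modify it in three ways.

1. Give every control state other than $\top$ a copy of every rule leaving $\mathit{wait}$. The detector can now abandon a search and start again.
2. Add variables $y_1,\dots,y_h,z$. Every rule whose source is not $\top$ decrements $z$. For $1\le i\le h$, it also decrements $y_i$ if it reads an $i$-cell, and sets $y_i$ to $x_i$ if it reads $\#_i$.
3. Add an initial control state whose only rule leads to $\mathit{wait}$ and gives all variables arbitrary values. Let $s_0$ be this control state with the zero valuation.

Restarting does not change which words are flagged, because the $x_i$ stay fixed and each test initializes $u$ and $v$.

*Suppose the top graph has a cycle.* Let $W$ be an infinite perfect word from Lemma 6(2). For $\ell\in\mathbb N$, consider a state with control $\mathit{wait}$, with $x_i=y_i=N_i$ for all $i$, and with $z=\ell$. This state is reachable.

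By Lemma 7(2), no prefix of $W$ leads from it to $\top$. The variables $y_i$ need never block a run on $W$. So a prefix of $W$ is a trace exactly if its length is at most $\ell$. This gives infinitely many trace classes.

*Suppose the top graph is acyclic.* By Lemma 6(1), clean words have a maximal length $M$. Let $s$ be any state whose control state belongs to the detector, and let $w\in\mathit{Tr}(s)$ have length $M+1$. We show that $w$ can lead from $s$ to $\top$.

Take a run on $w$ from $s$, and assume that it avoids $\top$. If $w$ has an $i$-row of length $N_i$ with $i\ge1$, this run sets $y_i$ to $x_i$ and then decrements it $N_i$ times. Hence $x_i\ge N_i$.

As $w$ is not clean, Lemma 7(1) gives a run of the detector that flags $w$. By the first modification, this run can start at $s$. The constraints of the second modification depend only on the letters read, so we can satisfy them with the values of $y_1,\dots,y_h,z$ from the original run.

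It follows that $w\Sigma^*\subseteq\mathit{Tr}(s)$. So $\mathit{Tr}(s)$ is determined by its words of length at most $M+1$, and there are finitely many trace classes.

The instance is therefore positive exactly if the machine rejects. Since TOWER is closed under complement, hardness follows. ∎

For bisimilarity, comparison with a given finite process is decidable [14], so the Finiteness Problem is semidecidable. This cannot be improved to decidability.

We use the test from the undecidability proof for EG in [14], in which an inexact counter update enables an error action. By themselves, inexact updates could create infinitely many classes even for a halting machine. We prevent this by offering *all* erroneous successors at every simulated step, so that they carry no information.

**Theorem 14.** *The Finiteness Problem for bisimilarity is undecidable for GCS with five variables. No computable function of the input bounds the number of reachable bisimilarity classes whenever that number is finite.*

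*Proof.* Halting of deterministic two-counter machines started with zero counters is undecidable [15]. Add a third counter that is incremented after every step. The run $c_0,c_1,\dots$ of the new machine has pairwise distinct configurations. Let $t\in\mathbb N\cup\{\infty\}$ be their number.

We build a GCS that runs the machine backwards. Its variables are $x_1,x_2,x_3,y,z$. It has control states $q$ and $\hat q$, where $q$ ranges over the machine's control states and a new symbol $\bot$. It also has a control state $\mathit{stop}$ without rules. The rules are as follows.

1. Each machine transition from $p$ to $q$ gives a rule $q\xrightarrow a\hat p$, with the constraint
   - $x_i>x_i'\ge0\ \wedge\ y'=x_i'\ \wedge\ z'=x_i$ for an increment of $x_i$;
   - $x_i'>x_i\ge0\ \wedge\ y'=x_i\ \wedge\ z'=x_i'$ for a decrement of $x_i$;
   - $x_i=0\ \wedge\ y'=z'=0$ for a successful zero test of $x_i$.
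2. For all $q$ there is a rule $q\xrightarrow a\hat\bot$ with $y'=z'=0$.
3. For all $p,q$ there is a rule $q\xrightarrow a\hat p$ that chooses all new values freely, subject to $z'-y'\ge2$.
4. For all $q$ there are rules $\hat q\xrightarrow a q$ and $\hat q\xrightarrow{\mathit{err}}\mathit{stop}$. The latter requires $z-y\ge2$.
5. The machine's initial control state has a rule to $\mathit{stop}$, labeled $\mathit{start}$, that requires $x_1=x_2=x_3=0$.

A state with control $q$ is *plain*. A state with control $\hat q$ is *honest* if $z-y\le1$, and *erroneous* otherwise. In all three cases it *carries* the configuration $(q,x_1,x_2,x_3)$. Let $s_0$ be the plain state that carries $c_0$ and has $y=z=0$.

By rules 1–3, a plain state has an honest successor carrying $c_j$ if and only if it carries $c_{j+1}$. Define
$$\varphi_0=\langle\mathit{start}\rangle\mathit{true},\qquad\varphi_{j+1}=\langle a\rangle\big(\neg\langle\mathit{err}\rangle\mathit{true}\wedge\langle a\rangle\varphi_j\big).$$
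By induction, a plain state satisfies $\varphi_j$ exactly if it carries $c_j$. By rules 3 and 4, every configuration is carried by a reachable plain state. So there are at least $t$ reachable bisimilarity classes.

For an upper bound, give a state the *color* $j$ if it carries $c_j$, and the color $*$ if it carries no configuration of the run. Relate two states if they have the same color and the same kind (plain, honest or erroneous). Also relate all states with control $\mathit{stop}$. This relation is a bisimulation:

- Related honest or erroneous states agree on $\mathit{err}$, and their unique $a$-successors are plain states of equal color.
- Plain states of color $j$ have identical $a$-successors and agree on $\mathit{start}$.
- A plain state of color $*$ cannot perform $\mathit{start}$. Every erroneous state is among its successors. It has an honest successor by rule 2, and all its honest successors have color $*$.

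Hence the number of reachable classes lies between $t$ and $3t+4$. It is finite exactly if the machine halts. A computable bound on it would bound the length of halting runs, and so decide halting. ∎

**Remark 15.** The formula $\varphi_j$ expresses the failure trace $(a\,\{\mathit{err}\}\,a)^j\,\mathit{start}$. Theorem 14 therefore holds for every equivalence between failure trace equivalence and bisimilarity in van Glabbeek's spectrum [11].

## 7 Conclusion and Open Questions

The definability theorem of Mayr and Totzke extends from bisimilarity to equivalence of finite traces. In the worst case the numbers in the defining formulae grow by one exponential for each variable, and no further exponentials are needed. Finiteness up to trace equivalence is TOWER-complete, while finiteness up to bisimilarity is undecidable.

Our hardness proof for finiteness uses two variables for each level of the tower. It therefore leaves open the exact complexity for a fixed number of variables. We have also not settled finiteness for completed trace, failures, readiness or simulation equivalence, nor the effective definability of classes of infinite traces.

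## References

1. P. A. Abdulla, P. Krčál and W. Yi. R-automata. In *CONCUR*, 2008.
2. S. Almagor, U. Boker, P. Hofman and P. Totzke. Parametrized universality problems for one-counter nets. In *CONCUR*, 2020. arXiv:2005.03435.
3. M. Bojańczyk. Star height via games. In *LICS*, 2015. arXiv:1708.03603.
4. L. Bozzelli and S. Pinchinat. Verification of gap-order constraint abstractions of counter systems. *Theoretical Computer Science* 523, 2014.
5. K. Čerāns. Deciding properties of integral relational automata. In *ICALP*, 1994.
6. T. Colcombet and N. Fijalkow. The bridge between regular cost functions and omega-regular languages. In *ICALP*, 2016.
7. T. Colcombet and C. Löding. The nesting-depth of disjunctive μ-calculus for tree languages and the limitedness problem. In *CSL*, 2008.
8. S. Demri and D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation* 205(3), 2007.
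9. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.
10. L. Exibard, E. Filiot and A. Khalimov. Church synthesis on register automata over linearly ordered data domains. In *STACS*, 2021. arXiv:2004.12141.
11. R. J. van Glabbeek. The linear time – branching time spectrum I. In *Handbook of Process Algebra*, Elsevier, 2001.
12. D. Kirsten. Distance desert automata and the star height problem. *RAIRO Theoretical Informatics and Applications* 39(3), 2005.
13. A. Kučera and P. Jančar. Equivalence-checking on infinite-state systems: Techniques and results. *Theory and Practice of Logic Programming* 6(3), 2006.
14. R. Mayr and P. Totzke. Branching-time model checking gap-order constraint systems. *Fundamenta Informaticae* 143, 2016. arXiv:1307.4207.
15. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
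17. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.
18. P. Z. Revesz. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theoretical Computer Science* 116, 1993.
19. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016.
20. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
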